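\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\kl{\mathrm{kl}}
\def\KL{\mathrm{KL}}
\def\Leak{\mathrm{Leak}}
\def\hel{\mathrm{hel}^2}
\def\eps{\varepsilon}

\title{A spare capacity threshold for unlearning of independent memorized facts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unlearning methods that protect a language model only through generic text tend to damage retained knowledge or to leave the forgotten knowledge recoverable. We study when this is unavoidable. We consider $n$ i.i.d.\ facts, stored by any learner that shuffles its data, and a request to forget $m$ of them. The relevant quantity is the \emph{spare capacity} $S$: the entropy of the weights minus the knowledge they hold. If $S\ll\min(m,n-m)$, every algorithm that does not read the retain set and keeps accuracy $a$ on it leaks at least $\kl(a\|p_0)-o(1)$ nats per forgotten fact to an observer who holds the retain set. Here $p_0<a$ is the accuracy of guessing. For uniformly random answers, a suitable model attains this bound with an algorithm that ignores the forget set. Another model, with $S=O(m\log(2+n/m))$, unlearns exactly at any fixed accuracy below one.

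We also show that when $S=O(n)$ and the model stores $O(1)$ nats per fact, any algorithm must move the predictions on fresh prompts by $\Omega(m/(S+m))$ in squared Hellinger distance. Otherwise, a computationally unbounded student recovers the original predictions on the forget set, up to a small constant error, from retained facts and noisy outputs on those prompts. For exact unlearning of random answers from a fixed alphabet, this rate is tight up to a logarithmic factor.
\end{abstract}

\section{Introduction}

Language models are trained on more text than anyone can review, and their developers are later asked to take some of it out \cite{ginart,bourtoule}. A request comes with the text to be removed, the \emph{forget set}, while the remaining data may be unavailable or too large to revisit. Many methods therefore finetune on the forget set and protect the rest of the model indirectly. A clean example is the use of mean teacher \cite{tarvainen} by Klochkov \cite{klochkov}. That method drops the retain set, penalizes a divergence on pretraining text, and approximately follows natural gradient descent.

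Two observations cast doubt on what such methods can achieve. On the MUSE benchmark, knowledge of the forget set could be lowered only at a roughly proportional loss on the retain set \cite{shi}. One mean teacher variant appeared to escape this ``no free lunch'' law. However, it lost general accuracy, and finetuning on unrelated data brought the knowledge back \cite{klochkov}; see also \cite{jogging}. One would like to know whether a better loss or optimizer can remove these effects, or whether they are forced on every algorithm.

We address this question for i.i.d.\ facts, with no assumption on the architecture or the optimizer. The answer depends on how the size $m$ of the forget set compares with the spare capacity $S$ of the model, measured in nats. When the forget and retain sets are both much larger than $S$, the proportional law is a theorem. We find the exact asymptotic trade-off between retained accuracy and the information left about the forgotten answers, given the retained data (Theorem~\ref{thm_tradeoff} and Corollary~\ref{cor_threshold}). For random answers, the best trade-off over all models can be reached by blindly degrading the model, so knowing what to forget does not help. Once $S$ exceeds $m$ by a logarithmic factor, a suitably designed model unlearns exactly with little damage.

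We then turn to recovery, for forget sets of every size and algorithms that may read all the data. Suppose $S=O(n)$ and the knowledge per fact is bounded. If unlearning changes the predictions on fresh prompts by less than a small multiple of $m/(S+m)$, we reconstruct the forgotten answers by noisy distillation on those prompts (Theorem~\ref{thm_recovery}). The fresh prompts follow the same law as the training prompts, and the reconstruction is not efficient. In this regime, doing too well on the divergence that mean teacher minimizes certifies that the knowledge is still there.

There are several earlier impossibility results. Radi\'c, Singhal and Sanyal \cite{radic} show that, without retained data, matching retraining is impossible for some learners and needs extra memorization for others. Cheng, Shomorony and Zhao \cite{cheng} derive retain--forget trade-offs for least squares and a ReLU example. The bounds in both papers depend on the retraining targets of a given learner. Cherapanamjeri et al.\ \cite{chera} bound the storage needed for unlearning through the eluder dimension, and Reisizadeh et al.\ \cite{reisizadeh} show that hidden states can keep what the outputs suppress. Closest to us in spirit, Kuszmaul and Walzer \cite{kw} prove that a key--value structure needs $\Omega(n)$ redundant bits to support updates of its values; see \cite{hklz} for tight bounds. Such structures have to stay correct on all their keys. We allow a single request, any amount of damage and an unlearned model of any size. To our knowledge, neither the resulting trade-off nor the bound on the change of predictions was known. Our accounting of knowledge in bits follows \cite{allenzhu,morris}.

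\section{Unlearning set-up and spare capacity}\label{section_setup}

A \emph{fact} is a pair $(X,Y)$ of a prompt $X\sim\mu$ and an answer $Y$ from a set of size $V$, such as a token or a completion of bounded length. The training set $Z=(Z_1,\dots,Z_n)$ consists of i.i.d.\ facts $Z_i=(X_i,Y_i)$. Without the model, the best accuracy is $p_0=\E\max_y\P(Y=y\mid X)$. We speak of \emph{random facts} when $X$ is uniform on a set of size $M$ and $Y$ is uniform and independent of $X$. In that case $p_0=1/V$.

A possibly randomized learner outputs weights $W$ from a countable set, with finite entropy, and the weights define a model $p_W(\cdot\mid x)$. We assume that the learner shuffles its data, so that the law of $(W,Z)$ is invariant under permutations of the facts. We take
\begin{itemize}
\item the \emph{forget set} $F$ to be the last $m$ indices, $1\le m<n$;
\item the \emph{retain set} $R$ to be the first $n-m$ indices.
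\end{itemize}
By symmetry this is a random split, as in MUSE-News. Public randomness that is independent of the facts, such as a base model, may be used by everyone. All entropies, informations and posteriors are conditional on it, and we omit it from the notation. Logarithms are natural.

The \emph{knowledge per fact} and the \emph{spare capacity} are
\begin{equation}\label{spare}
k=I(W;Y_1\mid X_1),\qquad S=H(W)-nk .
\end{equation}
We have $S\ge0$ by Lemma~\ref{lemma_spare}. If the weights occupy $B$ bits, then
\[
S\le B\log2-n\big\{H(Y\mid X)-\E[-\log p_W(Y_1\mid X_1)]\big\},
\]
so the model size and the training loss give an upper bound on $S$.

An unlearning algorithm outputs weights $U$, which define a model $q_U(\cdot\mid x)$ of any size. It \emph{leaves out $r$ facts} if, for a fixed $R'\subseteq R$ of size $r\ge1$, it uses only $W$, the facts outside $R'$ and independent randomness. It is \emph{retain-free} if $R'=R$. Mean teacher with an independent pretraining corpus is retain-free, for any loss, divergence and hyperparameters chosen without the retain set. We measure three things.
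\begin{itemize}
\item The \emph{retained accuracy} is $a=\E\,q_U(Y_j\mid X_j)$ for $j\in R'$. Greedy decoding is the case where $q_U$ is a point mass.
\item The \emph{leak} is $\Leak=I(U;Y_F\mid X_F,Z_R)$. It is at most the expected KL divergence from the law of $U$ given $Z$ to the law of any model trained on $Z_R$. In particular, exact unlearning implies $\Leak=0$.
\item The \emph{drift} is $\eps=\E\int\hel\big(q_U(\cdot\mid x),p_W(\cdot\mid x)\big)\,d\mu(x)$, where $\hel(p,q)=1-\sum_y\sqrt{p(y)q(y)}$.
\end{itemize}
Since $2\,\hel\le\KL$ in either direction, a small KL divergence from the original model on fresh prompts implies a small drift.

Hiding the answers costs almost nothing. A filter that refuses the $m$ forget prompts scores zero on them and, when $\mu$ has no atoms, has zero drift. Our results concern the cost of removing the answers.

\section{Unlearning without the retain set and its exact trade-off}

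Let $\kl(a\|p)$ be the KL divergence between two Bernoulli laws. Let $\kl_+(a\|p)$ equal $\kl(a\|p)$ for $a\ge p$ and zero otherwise.

\begin{theorem}\label{thm_tradeoff}
In the set-up of Section~\ref{section_setup}, every algorithm that leaves out $r$ facts and has retained accuracy $a$ satisfies
\[
\frac{\Leak}{m}\ \ge\ \kl_+\!\left(a-\sqrt{\frac{S}{2m}}-\sqrt{\frac{S}{2r}}\ \middle\|\ p_0\right)-\frac Sm .
\]
\end{theorem}

For random facts, $\kl_+(a\|1/V)\ge a\log V-\log2$. Hence, for large $V$ and $m,r\gg S$, keeping a fraction $a$ of the retained answers means keeping at least about a fraction $a$ of the information in the forgotten ones. For example, with $V=32000$, $m=r=100S$ and $a=0.95$, more than three quarters of that information remains. Rehearsing a part of the retain set does not protect the other part, since only $r$ enters the bound.

The proof resamples the forget set from its posterior given $W$ and $Z_R$. When $S$ is small, the algorithm cannot tell these resampled facts from the retained facts that it has not seen, so it answers both about equally well. Yet the resampled facts are independent of $Z_R$. The information needed to answer them must come from the true forget set. The details are in Section~\ref{proof_tradeoff}.

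\subsection*{Matching constructions}

\begin{theorem}\label{thm_constructions}
Consider random facts, and let $o(1)$ denote terms that vanish as $M\to\infty$ with the other parameters fixed. For each item below there is a learner that fits all facts with probability $1-o(1)$, and a retain-free algorithm, with the stated properties.
\begin{enumerate}
\item Let $a\in[1/V,1]$ be such that $an$ is an integer. The retained accuracy is $a+o(1)$, the algorithm does not read the forget set, and
\[
S\le\log(n+1)+2+o(1),\qquad \Leak\le m\,\kl(a\|1/V)+\log(n+1)+1+o(1).
\]
\item Let $N$ be a fixed divisor of $M$, $u=\min(n,N)$ and $v=\max(n,N)$. Then $\Leak=0$, the retained accuracy is at least $1-m/N-o(1)$, and
\[
S\le u\{2+\log(1+v/u)\}+o(1),\qquad \eps\le m/N .
\]
\end{enumerate}
\end{theorem}

The first model is a successive refinement code \cite{equitz}, and unlearning drops its second layer. The second model is sharded as in \cite{bourtoule}, with shards selected by the prompt and each filled to capacity. Together with Theorem~\ref{thm_tradeoff}, they locate the threshold.

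\begin{corollary}\label{cor_threshold}
Fix $V\ge2$ and $a\in(1/V,1)$, and let $m\le n/2$. For random facts, let $\Leak^\star(\sigma)$ be the infimum of the leak over all $M$, all models and learners with $S\le\sigma$, and all retain-free algorithms with retained accuracy at least $a$.
\begin{enumerate}
\item If $\sigma\ge\log(n+1)+3$ and $\sigma/m\to0$, then $\Leak^\star(\sigma)/m\to\kl(a\|1/V)$.
\item If $\sigma\ge C_a\,m\log(2+n/m)$, with $C_a$ depending only on $a$, then $\Leak^\star(\sigma)=0$.
\end{enumerate}
\end{corollary}

When a constant fraction of the data is forgotten, the two regimes meet at $\sigma\asymp m$ with no logarithmic gap.

\section{Recovering the forget set from unrelated prompts}

We now allow the unlearning algorithm to read all the data. Write $\psi_w(x)=\sqrt{p_w(\cdot\mid x)}$ and $\psi_U(x)=\sqrt{q_U(\cdot\mid x)}$, which are unit vectors in $\mathbb R^V$. The student in Algorithm~\ref{algo_student} knows the training pipeline and $j$ retained facts. It never sees the forget set or the weights $U$. Its \emph{recovery error} is
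\[
\mathrm{err}=\frac1m\sum_{i\in F}\E\,\hel\big(p_{\widehat W}(\cdot\mid X_i),\,p_W(\cdot\mid X_i)\big).
\]
If the model class gives deterministic answers, this is the expected fraction of forget prompts on which the student disagrees with the \emph{original} model.

\begin{algorithm}[t]
\caption{Noisy distillation}\label{algo_student}
\begin{algorithmic}
\STATE {\bfseries Input:} Retained facts $Z_{\le j}$ with $0\le j\le n-m$, number of queries $t$, query access to $q_U$
\STATE Set the prior $\pi(w)=\P(W=w\mid Z_{\le j})$
\FOR{$l=1$ {\bfseries to} $t$}
\STATE Sample a fresh prompt $\widetilde X_l\sim\mu$ and noise $\xi_l\sim\mathcal N(0,I_V)$
\STATE $O_l\leftarrow\psi_U(\widetilde X_l)+\xi_l$
\ENDFOR
\STATE {\bfseries Return:} a minimizer $\widehat W$ of $\ \frac14\sum_{l}\|O_l-\psi_w(\widetilde X_l)\|^2+\log\frac1{\pi(w)}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm_recovery}
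In the set-up of Section~\ref{section_setup}, take any unlearning algorithm and any $\varphi\in(0,1]$.
\begin{enumerate}
\item Algorithm~\ref{algo_student} has $\mathrm{err}\le\varphi$ for some $j$ and $t$, provided that
\[
\eps\le\frac{\varphi^3}{300(1+k)}\cdot\frac{m}{S+m}\cdot e^{-S/(\varphi n)} .
\]
\item It has $\mathrm{err}\le\varphi$ for some $t$ with no retained data ($j=0$), provided that
\[
\eps\le\frac{\varphi^2}{110}\cdot\frac{m}{H(W)+m}\cdot e^{-S/(\varphi n)} .
\]
\end{enumerate}
\end{theorem}

The added noise is what removes the suppression. It limits the student to $t\eps$ nats about anything that the unlearning algorithm did. Meanwhile, $t$ queries suffice to learn the original model up to an error of order $\eps+H(W\mid Z_{\le j})/t$. The proof is in Section~\ref{proof_recovery}.

Lee et al.\ \cite{lee} observe that distillation into a freshly initialized network leaves suppressed capabilities behind. Theorem~\ref{thm_recovery} shows that, in our set-up and below the stated drift, the teacher's outputs on fresh prompts still carry the forgotten answers.

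\begin{corollary}\label{cor_exact}
Consider random facts with $V\ge2$, and suppose that $p_W(Y_1\mid X_1)=1$ with probability at least $0.99$. Every algorithm with $\Leak=0$, including retraining from scratch, has
\[
\eps\ge\frac{1}{2\cdot10^4\,(1+\log V)}\cdot\frac{m}{S+m}\cdot e^{-4S/n}.
\]
\end{corollary}

We compare this with the second construction in Theorem~\ref{thm_constructions}. For large $M$, its spare capacity is at most $\sigma=u\{3+\log(1+v/u)\}$.
\begin{itemize}
\item For $m\le N\le n$, we have $\sigma\le4n$ and $\eps\le(m/\sigma)\{3+\log(1+n/N)\}$. Thus, for fixed $V$, the rate $m/S$ is tight up to a logarithmic factor.
\item For $N\ge n$, we have $\eps\le2e^3(m/n)e^{-\sigma/n}$. Thus a factor exponential in $S/n$ is necessary.
\end{itemize}

\subsection*{Consequences for mean teacher}

The hypothesis on the drift can be checked on retained facts, or from the length of a natural gradient run.

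\begin{corollary}\label{cor_mt}
\begin{enumerate}
\item Suppose the algorithm leaves out $r$ facts, and let $\eps_R=\E\,\hel\big(q_U(\cdot\mid X_j),p_W(\cdot\mid X_j)\big)$ for $j\in R'$. Then $\eps\le1.6\,(\eps_R+S/r)$.
\item Suppose $p_W$ is a softmax network with parameter $\theta_0$ and continuously differentiable logits. Let $G(\theta)$ be its Gauss--Newton Hessian under $\mu$, and let $L\ge0$ be a continuously differentiable loss. If $U=\theta_\tau$ comes from a solution of $\dot\theta=-(G(\theta)+\lambda I)^{-1}\nabla L(\theta)$ on $[0,\tau]$, with $\lambda>0$ and $\tau$ fixed, then $\eps\le\tau\,\E L(\theta_0)/8$.
\end{enumerate}
In either case, Theorem~\ref{thm_recovery} applies once the upper bound is below its threshold.
\end{corollary}

The flow in the second part is the continuous version of the natural gradient descent that mean teacher approximates in \cite{klochkov}, with $\tau$ the sum of the step sizes. The negative log-unlikelihood loss introduced there is nonnegative, so it is covered.

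\section{Conclusion}

For independent facts, our findings are the following.
\begin{enumerate}
\item If the forget and retain sets are much larger than the spare capacity, no retain-free loss or optimizer improves asymptotically on the trade-off $\kl(a\|p_0)$. A low score on forget questions, together with retained accuracy well above $p_0$, then indicates suppression.
\item With somewhat more spare capacity, and a model organized to use it, exact retain-free unlearning of random facts is possible at little cost in accuracy.
\item When $S=O(n)$ and $k=O(1)$, removing the answers requires a drift of order $m/(S+m)$, even with full access to the data.
\end{enumerate}
The lower bounds are informative only for models with limited spare capacity. The parameter count of the 7B MUSE targets does not place them in this regime, so we do not claim to explain the numbers reported for them. Our student and our constructions are not computationally efficient. We leave open the logarithmic gaps, and the exact damage to retained facts when $m\ll S$.

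\appendix

\section{Lemmas on spare capacity}

\paragraph{Notation.} All spaces are standard Borel. We write $Z_{<j}$ and $Z_{\le j}$ for prefixes of the training set, and $Z_A,X_A,Y_A$ for a set of indices $A$. We use the chain rule, data processing, and the inequalities of Pinsker and Fano \cite{cover}. We also use that $I(T;A_1,\dots,A_m)\ge\sum_iI(T;A_i)$ when the $A_i$ are independent.

\begin{lemma}\label{lemma_spare}
\begin{enumerate}
\item Split $\{1,\dots,n\}$ into consecutive blocks $b$, and let $Z_{<b}$ be the facts that precede block $b$. Then
\[
H(W\mid Z)+\sum_bI(W;X_b\mid Z_{<b})\le S .
\]
\item For $0\le j\le n$, we have $H(W\mid Z_{\le j})\le S+(n-j)k$.
\item If $|A|=n-r$ and $i\notin A$, then $I(Z_i;Z_A\mid W)\le S/r$ and $I(X_i;W,Z_A)\le S/r$.
\item $I(W;X_F)\le mS/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T$ be any collection of prompts and answers of facts other than $i$. Since $T$ is independent of $Z_i$,
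\[
I(W;Y_i\mid X_i,T)=I(W,T;Y_i\mid X_i)\ge k .
\]
The chain rule then gives $I(W;Y_b\mid X_b,Z_{<b})\ge|b|k$. Part 1 follows from
\[
H(W)=H(W\mid Z)+\sum_b\big\{I(W;X_b\mid Z_{<b})+I(W;Y_b\mid X_b,Z_{<b})\big\}.
\]
The same inequality gives $I(W;Z_{\le j})\ge jk$, which is part 2.

For part 3, set $c_j=I(Z_j;Z_{<j}\mid W)$ and $e_j=I(X_j;W,Z_{<j})=I(W;X_j\mid Z_{<j})$. We have
\[
I(W;Z_j\mid Z_{<j})=I(Z_j;W,Z_{<j})=I(Z_j;W)+c_j\ge k+c_j .
\]
Summing over $j$ gives $\sum_jc_j\le S$. Part 1 with blocks of size one gives $\sum_je_j\le S$. Both sequences are nonnegative. They are also nondecreasing, by symmetry and data processing; for example, $c_{j+1}\ge I(Z_{j+1};Z_{<j}\mid W)=c_j$. Hence $c_{n-r+1}$ and $e_{n-r+1}$ are at most $S/r$. By symmetry, these are the two quantities in part 3.

For part 4, the increments $I(W;X_j\mid X_{<j})=I(X_j;W,X_{<j})$ are nondecreasing for the same reason. They sum to $I(W;X_1,\dots,X_n)$, which is at most $S$ by part 1 with a single block. So the first $m$ of them sum to at most $mS/n$, and by symmetry this sum equals $I(W;X_F)$.
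\end{proof}

The next lemma is a standard change of measure, as in \cite{russo,xu}.

\begin{lemma}\label{lemma_dv}
Let $X_1,\dots,X_m$ be i.i.d.\ from $\mu$, and let $g_T$ be a $[0,1]$-valued function determined by a random variable $T$. For every real $\beta$,
\[
\beta\sum_{i=1}^m\E\,g_T(X_i)\le I(T;X_1,\dots,X_m)+m(e^\beta-1)\,\E\int g_T\,d\mu .
\]
\end{lemma}

\begin{proof}
Apply the Donsker--Varadhan inequality $\E_Pf\le\KL(P\|Q)+\log\E_Qe^f$, with $P$ the law of the sample given $T$, $Q=\mu^{m}$ and $f=\beta\sum_ig_T(x_i)$. Then use $e^{\beta g}\le1+(e^\beta-1)g$ and $\log(1+x)\le x$, and average over $T$.
\end{proof}

\section{Proof of Theorem~\ref{thm_tradeoff}}\label{proof_tradeoff}

Draw $Z'=(Z_i')_{i\in F}$ from the law of $Z_F$ given $(W,Z_R)$, conditionally independently of $(Z_F,U)$. Then $(W,Z_R,Z')$ has the same law as $(W,Z_R,Z_F)$. In particular, the $Z_i'$ are i.i.d.\ facts and are independent of $Z_R$.

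\paragraph{Stage 1: the unlearned model answers the resampled facts.}
Let $\nu_W$ be the law of $Z_1$ given $W$. It is also the law, given $W$, of each $Z_j$ and of each $Z_i'$. Define
\[
a_0=\E\int q_U(y\mid x)\,d\nu_W(x,y).
\]
Take $j\in R'$, and let $A$ be the complement of $R'$. Since $U$ is conditionally independent of $Z_j$ given $(W,Z_A)$, part 3 of Lemma~\ref{lemma_spare} gives
\[
I(Z_j;U\mid W)\le I(Z_j;Z_A\mid W)\le S/r .
\]
The left side is the KL divergence from the law of $(W,U,Z_j)$ to the law in which the fact is drawn from $\nu_W$ independently of $U$. By Pinsker's inequality, $|a-a_0|\le\sqrt{S/(2r)}$.

Similarly, for $i\in F$, the fact $Z_i'$ is conditionally independent of $U$ given $(W,Z_R)$, so
\[
I(Z_i';U\mid W)\le I(Z_i';Z_R\mid W)=I(Z_i;Z_R\mid W)\le S/m .
\]
Writing $Z_i'=(X_i',Y_i')$, we conclude that
\[
a_i':=\E\,q_U(Y_i'\mid X_i')\ge a-\zeta,\qquad \zeta:=\sqrt{\frac S{2m}}+\sqrt{\frac S{2r}} .
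\]

\paragraph{Stage 2: these answers need information beyond the retain set.}
Consider a coin with success probability $q_U(Y_i'\mid X_i')$. It succeeds with probability $a_i'$. If $U$ and $Z_i'$ were independent, it would succeed with probability at most $p_0$. Data processing therefore gives $I(U;Z_i')\ge\kl_+(a-\zeta\|p_0)$. Using the conditional independence of $Z'$ and $U$, and then the independence of $Z_R$ and the $Z_i'$, we get
\begin{equation}\label{lower}
I(U;W\mid Z_R)\ge I(U;Z'\mid Z_R)=I(U,Z_R;Z')\ge\sum_{i\in F}I(U;Z_i')\ge m\,\kl_+(a-\zeta\|p_0).
\end{equation}

\paragraph{Stage 3: this information is about the forgotten answers.}
By the chain rule,
\begin{align*}
I(U;W\mid Z_R)&\le I(X_F;W\mid Z_R)+I(U;W\mid Z_R,X_F)\\
&\le I(X_F;W\mid Z_R)+I(U;Y_F\mid Z_R,X_F)+I(U;W\mid Z)\\
&\le I(X_F;W\mid Z_R)+\Leak+H(W\mid Z)\ \le\ \Leak+S .
\end{align*}
The last step is part 1 of Lemma~\ref{lemma_spare} with the blocks $R$ and $F$. Together with \eqref{lower}, this proves the theorem. \qed

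\section{Proofs of Theorem~\ref{thm_constructions} and Corollary~\ref{cor_threshold}}

Identify the answers with $\mathbb Z_V$. Let $\mathcal E$ be the event that all prompts are distinct. It depends only on the prompts, and $\P(\mathcal E^c)\le n^2/M$. Outside $\mathcal E$, both the learner and the unlearning algorithm output a symbol $\bot$ that stands for a fixed model. On $\mathcal E$, both learners below fit all facts, and neither depends on their order. Hence $k\ge\P(\mathcal E)\log V$, and
\begin{equation}\label{S_upper}
S\le H_{\mathcal E}-n\log V+o(1),
\end{equation}
where $H_{\mathcal E}$ is the entropy of $W$ given that $\mathcal E$ occurs. In bounding $H_{\mathcal E}$ we drop the conditioning on the public randomness, which can only increase it. We use that a geometric variable with success probability $p$ has entropy at most $\log(1/p)+1$.

\subsection{Layered model}

Write $\kappa=\kl(a\|1/V)$. The public randomness consists of independent functions $g_1,g_2,\dots$ and $f_1,f_2,\dots$ from prompts to $\mathbb Z_V$, each with i.i.d.\ values. The values of $g_j$ are uniform. The values of $f_j$ are zero with probability $a$, and are otherwise uniform on the nonzero elements.

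Let $J_1$ be the first index for which $g_{J_1}$ fits exactly $an$ facts. Let $J_2$ be the first index for which $g_{J_1}+f_{J_2}$ fits all facts. The weights are $W=(J_1,J_2)$, and the model answers with $g_{J_1}+f_{J_2}$. Given any training set in $\mathcal E$, the two indices are geometric, with success probabilities
\[
p_1=\binom n{an}V^{-an}\Big(1-\frac1V\Big)^{n-an}\ge\frac{e^{-n\kappa}}{n+1},\qquad
p_2=a^{an}\Big(\frac{1-a}{V-1}\Big)^{n-an}=e^{n\kappa}V^{-n}.
\]
The inequality is the usual bound on the probability of a type \cite{cover}. Thus $H_{\mathcal E}\le n\log V+\log(n+1)+2$, and \eqref{S_upper} gives the bound on $S$.

The algorithm outputs $U=J_1$, which answers with $g_{J_1}$. By symmetry, its accuracy on each fact is $a+o(1)$. Write $X$ and $Y$ for all the prompts and all the answers. Fano's inequality gives $I(U;Y_j\mid X)\ge\kappa-o(1)$ for each $j$. Since the answers are independent,
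\[
\Leak=I(U;Y\mid X)-I(U;Y_R\mid X)\le H(U)-(n-m)\kappa+o(1).
\]
It remains to note that $H(U)\le n\kappa+\log(n+1)+1+o(1)$.

\subsection{Sharded model}

Split the prompts into $N$ cells of equal size. For each cell $b$, the public randomness contains independent, uniformly random functions $g_{b,1},g_{b,2},\dots$ on that cell. Let $J_b$ be the first index whose function fits the $n_b$ facts in the cell, and set $W=(J_1,\dots,J_N)$. Given the loads $(n_b)$ and $\mathcal E$, the index $J_b$ is geometric with success probability $V^{-n_b}$. It is constant when $n_b=0$, and at most $u$ cells are nonempty. There are at most $\binom{n+N}{u}\le\{e(1+v/u)\}^u$ possible load vectors. Therefore
\[
H_{\mathcal E}\le u\{1+\log(1+v/u)\}+n\log V+u,
\]
and \eqref{S_upper} gives the bound on $S$.

The algorithm resets $J_b$ to $1$ in every cell that contains a forget prompt. The other cells contain only retained facts. So $U$ is a function of $(X_F,Z_R)$ and the public randomness, and $\Leak=0$. The reset cells have total measure at most $m/N$, which bounds the drift. A given retained prompt falls in one of them with probability at most $m/N$, which bounds the accuracy. \qed

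\subsection{Proof of Corollary~\ref{cor_threshold}}

For part 1, the lower bound is Theorem~\ref{thm_tradeoff} with $r=n-m\ge m$. For the upper bound, use the layered model with $(\lfloor an\rfloor+1)/n$ in place of $a$ and with $M$ large. The assumptions imply $\log n=o(m)$.

For part 2, use the sharded model with $N=\lceil2m/(1-a)\rceil$ and $M$ large. Its retained accuracy exceeds $a$. If $N\le n$, then $S\le N\{3+\log(1+n/m)\}$. If $N>n$, then $S\le3n+N\le4N$. \qed

\section{Proof of Theorem~\ref{thm_recovery}}\label{proof_recovery}

\paragraph{Notation.} Fix $j\le n-m$, and set
\[
H_j=H(W\mid Z_{\le j}),\qquad s_j=I(W;X_F\mid Z_{\le j}).
\]
For two models $w,w'$, including the unlearned model $U$, let $D(w,w')=\frac12\int\|\psi_w-\psi_{w'}\|^2d\mu$. This is their average squared Hellinger distance, so $\E D(W,U)=\eps$. The minimizer in Algorithm~\ref{algo_student} exists, because only finitely many $w$ have $\pi(w)$ above any positive level. Ties are broken by a fixed ordering.

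\paragraph{Stage 1: error on fresh prompts.}
We follow the usual analysis of minimum description length estimators \cite{barron,zhang}. Put $\Delta_l(w)=\psi_U(\widetilde X_l)-\psi_w(\widetilde X_l)$ and
\[
\ell_l(w)=\tfrac14\|O_l-\psi_w(\widetilde X_l)\|^2-\tfrac14\|\xi_l\|^2=\tfrac14\|\Delta_l(w)\|^2+\tfrac12\langle\xi_l,\Delta_l(w)\rangle .
\]
Then $\widehat W$ minimizes $\Phi(w)=\sum_l\ell_l(w)+\log(1/\pi(w))$.

Condition on $(Z,W,U)$ and fix $w$. Averaging over $\xi_l$ gives $\E_\xi e^{-\ell_l(w)}=e^{-\|\Delta_l(w)\|^2/8}$. We have $\frac12\|\Delta_l(w)\|^2\le1$, and $e^{-x/4}\le1-x/5$ on $[0,1]$. Averaging over $\widetilde X_l$ therefore gives $\E e^{-\ell_l(w)}\le e^{-D(w,U)/5}$. The queries are independent and $\sum_w\pi(w)=1$, so
\[
\E\sum_w\exp\{tD(w,U)/5-\Phi(w)\}\le1 .
\]
Keep only the term $w=\widehat W$, use $\Phi(\widehat W)\le\Phi(W)$, and apply Jensen's inequality. This gives
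\[
\tfrac t5\,\E D(\widehat W,U)\le\E\,\Phi(W)=\tfrac t2\,\eps+H_j .
\]
Since $D(\widehat W,W)\le2D(\widehat W,U)+2D(U,W)$, we obtain
\begin{equation}\label{fresh_error}
\E D(\widehat W,W)\le7\eps+10H_j/t .
\end{equation}

\paragraph{Stage 2: the student learns little about the forget prompts.}
Let $O=(\widetilde X_l,O_l)_{l\le t}$ and $T=(Z_{\le j},W,O)$. Let $Q_W$ be the law that $O$ would have if the queries were answered by $p_W$. Given $(Z,W,U)$, the KL divergence from the law of $O$ to $Q_W$ equals $tD(U,W)$, by the formula for Gaussians with equal covariance. The law $Q_W$ does not depend on $X_F$, and KL divergence is convex, so $I(X_F;O\mid Z_{\le j},W)\le t\eps$. As $X_F$ is independent of $Z_{\le j}$,
\begin{equation}\label{info_bound}
I(X_F;T)\le s_j+t\eps .
\end{equation}

\paragraph{Stage 3: error on the forget prompts.}
The function $g_T(x)=\hel\big(p_{\widehat W}(\cdot\mid x),p_W(\cdot\mid x)\big)$ is determined by $T$. Lemma~\ref{lemma_dv}, together with \eqref{fresh_error} and \eqref{info_bound}, gives for every $\beta>0$
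\[
\beta\cdot\mathrm{err}\le\frac{s_j+t\eps}{m}+(e^\beta-1)\Big(7\eps+\frac{10H_j}{t}\Big).
\]
Given upper bounds $\bar s\ge s_j$ and $\bar H\ge H_j$, choose
\[
\beta=1+\frac{\bar s}{m\varphi},\qquad t=\Big\lfloor\frac{20e^\beta\bar H}{\varphi}\Big\rfloor+1 .
\]
Then $10e^\beta H_j/t\le\varphi/2$ and $t\eps/m\le20e^\beta\bar H\eps/(\varphi m)+\eps$. Also, $\eps+7(e^\beta-1)\eps\le20e^\beta\eps/\varphi$. Hence
\[
\beta\cdot\mathrm{err}\le\frac{\bar s}m+\frac\varphi2+\frac{20e^\beta\eps}{\varphi}\cdot\frac{\bar H+m}{m}.
\]
Since $\bar s/m+\varphi=\beta\varphi$, we have shown that $\mathrm{err}\le\varphi$ whenever
\begin{equation}\label{sufficient}
\eps\le\frac{\varphi^2}{40e}\cdot\frac{m}{\bar H+m}\cdot e^{-\bar s/(m\varphi)} .
\end{equation}

\paragraph{Stage 4: choice of the retained facts.}
For part 2, take $j=0$ and $\bar H=H(W)$. By part 4 of Lemma~\ref{lemma_spare}, we may take $\bar s=mS/n$. The claim follows from \eqref{sufficient}, since $40e<110$.

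For part 1, let $b=\max\{1,\lceil S/(\varphi m)\rceil\}$ and $\bar H=S+(S/\varphi+m)k$. Then $bm\le S/\varphi+m$, and
\[
\bar H+m\le(1+k)(S+m)/\varphi .
\]

Suppose first that $bm\le n$. Split the last $bm$ indices into $b$ blocks of size $m$. By part 1 of Lemma~\ref{lemma_spare}, the prompts of one of these blocks have information at most $S/b\le\varphi m$ about $W$, given the $j$ facts that precede the block. By symmetry, $s_j\le\varphi m=:\bar s$. Since $n-bm\le j\le n-m$, part 2 of the lemma gives $H_j\le S+bmk\le\bar H$.

If instead $bm>n$, take $j=0$ and $\bar s=mS/n$. Then $H_0=S+nk\le\bar H$.

In both cases $\bar s/(m\varphi)\le1+S/(\varphi n)$. Since $40e^2<300$, the hypothesis of part 1 implies \eqref{sufficient}. \qed

\subsection{Proof of Corollary~\ref{cor_exact}}

Let $i\in F$. If $\Leak=0$, then $Y_i$ is uniform and independent of $(U,Z_R,X_i)$, and hence of $(\widehat W,X_i)$. By Jensen's inequality, $\E\sqrt{p_{\widehat W}(Y_i\mid X_i)}\le V^{-1/2}$. When $p_W(Y_i\mid X_i)=1$, the squared Hellinger distance between the two models at $X_i$ equals $1-\sqrt{p_{\widehat W}(Y_i\mid X_i)}$. Thus, for all $j$ and $t$,
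\[
\mathrm{err}\ge0.99-2^{-1/2}>1/4 .
\]
So the hypothesis of part 1 of Theorem~\ref{thm_recovery} fails for $\varphi=1/4$. The claim follows from $k\le\log V$ and $300\cdot4^3<2\cdot10^4$. \qed

\subsection{Proof of Corollary~\ref{cor_mt}}

For part 1, let $A$ be the complement of $R'$ and take $j\in R'$. Part 3 of Lemma~\ref{lemma_spare} gives
\[
I(X_j;W,U)\le I(X_j;W,Z_A)\le S/r .
\]
Apply Lemma~\ref{lemma_dv} to the single prompt $X_j$, with $T=(W,U)$, $\beta=-1$ and $g_T(x)=\hel\big(q_U(\cdot\mid x),p_W(\cdot\mid x)\big)$. We get $-\eps_R\le S/r-(1-e^{-1})\eps$, and $(1-e^{-1})^{-1}<1.6$.

For part 2, the Gauss--Newton Hessian of a softmax model is its Fisher information. Along the flow, we therefore have $\int\|\frac{d}{ds}\psi_{\theta_s}\|^2d\mu=\frac14\dot\theta_s^\top G(\theta_s)\dot\theta_s$. Moreover,
\[
\dot\theta_s^\top G(\theta_s)\dot\theta_s\le\dot\theta_s^\top(G(\theta_s)+\lambda I)\dot\theta_s=-\frac{d}{ds}L(\theta_s).
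\]
By the Cauchy--Schwarz inequality,
\[
D(\theta_\tau,\theta_0)\le\frac\tau2\int_0^\tau\!\!\int\Big\|\frac d{ds}\psi_{\theta_s}\Big\|^2d\mu\,ds\le\frac\tau8\{L(\theta_0)-L(\theta_\tau)\}\le\frac\tau8L(\theta_0).
\]
Taking expectations completes the proof. \qed

\end{document}
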